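\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\def\ep{\varepsilon}
\def\Cp{\operatorname{Cap}}
\def\dist{\operatorname{dist}}
\def\tr{\operatorname{tr}}
\def\T{{\cal T}}

\begin{document}
\centerline{\bf\large SMALL BALL PROBABILITIES}
\centerline{\bf\large FOR GEVREY-SMOOTH STATIONARY PROCESSES:}
\centerline{\bf\large FRACTAL MEASURES AND AN OBSTACLE PROBLEM}
\bigskip

{\it\footnotesize We consider stationary Gaussian processes with spectral density
$\exp(-(C+o(1))|\xi|^\alpha)$, $0<\alpha<1$, in $L_2(\mu)$, where $\mu$ is a possibly
singular measure on $[0,1]$ satisfying two-sided power bounds. We prove that the
asymptotics of the eigenvalue counting function and the logarithmic small ball
asymptotics depend on $\mu$ only through its support, and are given by an obstacle
problem in the plane. For a self-similar support of dimension $d$ without overlaps,
the logarithm of the small ball probability is equivalent to
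$-\ln^{2+d(1-\alpha)/\alpha}(1/\ep)$ times a constant or a periodic function of
$\ln\ln(1/\ep)$. This function can be non-constant.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $X$ be a real centered Gaussian process on $[0,1]$ with continuous covariance
$G$, let $\mu$ be a probability measure on $[0,1]$, and let $\|\cdot\|_\mu$ be the norm
in $L_2(\mu)$. The $L_2$-small ball problem asks how fast
${\bf P}\{\|X\|_\mu\le\ep\}$ decays as $\ep\to0$; see the surveys \cite{LS}, \cite{NP}.
This probability depends only on the eigenvalues $\lambda_n$ of the operator
$$(\T_\mu f)(s)=\int G(s,t)f(t)\,\mu(dt).$$

For processes of finite smoothness the influence of $\mu$ has been studied in detail.
If, say, $X$ is the Wiener process and $\mu$ is self-similar, then the logarithm of
the probability has power order. The exponent depends on the contraction ratios and
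on the weights of $\mu$, and a periodic factor can appear. See \cite{KL}, \cite{SV},
\cite{Na1}, and the later papers \cite{LLS}, \cite{R}.

For infinitely smooth processes, Nazarov \cite{Na2} showed how to obtain the
logarithmic asymptotics from the {\bf counting function}
${\cal N}(\lambda)=\#\{n:\lambda_n>\lambda\}$. His examples are stationary processes,
$$G(s,t)=\frac1{2\pi}\int\limits_{\mathbb R}e^{i\xi(s-t)}{\cal K}(\xi)\,d\xi,
\eqno(1.1)$$
for which the spectral information is supplied by Widom \cite{W1}. One of the results
is the following.\medskip

{\bf Proposition 1} (\cite[(3.6)]{Na2}). {\it Let
${\cal K}(\xi)=\exp(-C|\xi|^\alpha)$, $0<\alpha<1$, and let $\mu$ be the Lebesgue
measure. Then, as $\ep\to0$,}
$$\ln{\bf P}\{\|X\|_\mu\le\ep\}\sim-\frac{\alpha}{\pi(1+\alpha)}
\Big(\frac2C\Big)^{1/\alpha}\ln^{1+1/\alpha}\frac1\ep.\eqno(1.2)$$

Other spectral densities and tensor products are treated in \cite{KN}, and the order
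of decay in the uniform norm on $[0,1]$ is found in \cite{AILZ}. In these papers the
smooth stationary processes are considered on an interval or a cube with the Lebesgue
measure. We ask what becomes of (1.2) for other measures, in particular singular
ones, and which features of $\mu$ the asymptotics retains.

For classes of analytic functions on a compact set, widths and entropy are known to
be governed by the capacity of a condenser, see \cite{W2}, \cite{FM} and, for several
variables, \cite{Fi} and references therein. For $\alpha<1$ the sample paths are only
Gevrey-smooth, so there is no domain of analyticity and no condenser. The general
theorems of \cite{KuL} and \cite{M} relate the problem to the entropy of a Gevrey
ball restricted to a fractal set, but we know of no asymptotic formula for that
entropy either. We show that the condenser should be replaced by an obstacle.

Throughout the paper $G$ is given by (1.1), where $\cal K$ is even, nonnegative,
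integrable, and
$$\ln{\cal K}(\xi)\sim-C|\xi|^\alpha,\quad|\xi|\to\infty;\qquad C>0,\quad0<\alpha<1.
\eqno(1.3)$$
We denote by $E$ the support of $\mu$ and assume that for some $0<a\le A$ and $r_0>0$
$$r^A\le\mu([t-r,t+r])\le r^a\qquad\mbox{for all}\quad t\in E,\quad0<r<r_0.\eqno(1.4)$$
The exponents $a$ and $A$ are not required to be close to each other.

Put $\beta=\frac\alpha{1-\alpha}$ and, for $z=x+iy\in\mathbb C$ and $\delta>0$,
$$q_\delta(z)=(\delta/|y|)^\beta.$$
For a compact set $E\subset\mathbb R$ we define the {\bf obstacle capacity}
$$\Cp_\delta(E)=\inf\Big\{\int\limits_{\mathbb C}|\nabla w|^2\,dx\,dy\ :\
w\ge1\ \mbox{on}\ E,\quad w\le q_\delta\ \mbox{on}\ \mathbb C\Big\},$$
where $w$ runs over Lipschitz functions with compact support. Finally, we set
$$b=(1-\alpha)\Big(\frac{\alpha C^{1/\alpha}}2\Big)^\beta,\qquad
\delta(L)=\Big(\frac bL\Big)^{1/\beta},\qquad
F(L)=\frac{L^2}{8\pi}\,\Cp_{\delta(L)}(E).\eqno(1.5)$$

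{\bf Theorem 1}. {\it Let (1.3) and (1.4) hold. Then $F$ is convex and continuously
differentiable,
$${\cal N}(e^{-L})\sim F'(L),\qquad L\to\infty,\eqno(1.6)$$
and, as $\ep\to0$,}
$$\ln{\bf P}\{\|X\|_\mu\le\ep\}\sim\ln{\bf P}\Big\{\sup_E|X|\le\ep\Big\}\sim
-\frac12\,F\Big(2\ln\frac1\ep\Big).\eqno(1.7)$$

{\bf Remark 1}. Theorem 1 contains a log-level comparison principle for measures. Two
measures satisfying (1.4) and having the same support give the same logarithmic
asymptotics, even if they are mutually singular. In particular, the weights of a
self-similar measure play no role, in contrast to the case of finite smoothness.
Neither inequality in (1.4) can simply be omitted, see Remark 3.\medskip

{\bf Remark 2}. Under (1.3) and (1.4), if $E$ has positive length $|E|$, then (1.2)
holds with the extra factor $|E|$. If $E$ has Minkowski dimension $d$, then the power
of the logarithm becomes, up to $o(1)$,
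$$\gamma=2+d\,\frac{1-\alpha}\alpha.\eqno(1.8)$$
One might have expected $1+d/\alpha$, which is what one gets by counting one degree of
freedom for each interval that meets $E$ and has the length of the shortest relevant
wave. The true exponent is larger by $1-d$.\medskip

The proof uses several known devices. We represent a model covariance by Cauchy
integrals against a weight that is flat on the real axis, an idea suggested by
Dyn'kin's pseudoanalytic extension \cite{D}. The Fredholm determinant then becomes the
partition function of a two-component Coulomb gas, as in \cite{G}, \cite{CJ}. We
estimate it by smearing the charges \cite{O} and by Jensen's inequality, as is usual
for log-gases (see, e.g., \cite{J}). This leads to an energy problem for signed
measures in an external field, of the kind studied in \cite[Ch.~VIII]{ST}. The
particular difficulty here is that the gas lives in a layer of shrinking width
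$\delta(L)$ around an irregular set, so the estimates must be uniform in this scale.

In \S2 we collect the properties of $\Cp_\delta$. Theorem 1 is proved in \S3. In \S4
we treat supports of positive length and self-similar supports.

\section{Properties of the capacity}

We write $\|\cdot\|$ for the norm in $L_2(\mathbb C)$, $|\sigma|$ for the total mass
of a measure $\sigma$, and $n_\delta(E)$ for the least number of closed intervals of
length $\delta$ covering $E$. The letter $c$ stands for positive constants
independent of $\delta$ and $L$. The functions $w$ in the definition of $\Cp_\delta$
are called admissible. By truncation, it suffices to use those with $0\le w\le1$. We
shall apply on vertical lines the inequality
$$\int\limits_{-h}^hf^2\,dy\le h^2\int\limits_{-h}^h(f')^2\,dy\qquad\mbox{if}\quad
f(\pm h)=0.\eqno(2.1)$$

{\bf Lemma 1}. {\it Let $E\subset\mathbb R$ be compact.

{\bf 1}. $\Cp_\delta$ is monotone and subadditive, and
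$\Cp_\delta(t\pm\rho E)=\Cp_{\delta/\rho}(E)$ for $t\in\mathbb R$, $\rho>0$. Hence
$\Cp_\delta(E)\le c_0\,n_\delta(E)$, where $c_0=\Cp_1([0,1])$.

{\bf 2}. $\Cp_\delta(E)\le\Cp_{\delta/h}(E)\le h\Cp_\delta(E)$ for $h\ge1$.

{\bf 3}. Let $g>\delta$, $\eta=(\delta/g)^\alpha$ and
$\Pi=\{z:\dist(x,E)<g,\ |y|<g\}$. Suppose that $w$ is locally Lipschitz on
$\mathbb C$, $w\ge1$ on $E$, and $w\le q_\delta$ on $\Pi\cap\{|y|\ge\delta\}$. Then}
$$\Cp_\delta(E)\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\int\limits_\Pi|\nabla w|^2\,dx\,dy.$$

{\bf Proof}. For subadditivity take the maximum of two admissible functions. The
scaling rule follows from the invariance of the Dirichlet integral under similarities.
In part 2 the first inequality is obvious, and the second is obtained from the test
function $w(x,hy)$.

In part 3 we may assume $0\le w\le1$, so that $w\le q_\delta$ on the whole of $\Pi$.
Since $q_\delta=\eta$ for $|y|=g\eta$, the function $w_1=(w-\eta)_+/(1-\eta)\le w$
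vanishes in $\Pi$ for $|y|\ge g\eta$. Therefore $(1-\dist(x,E)/g)\,w_1$, extended by
zero outside $\Pi$, is admissible. By (2.1), the norm of its gradient is at most
$(1+\eta)\|\nabla w_1\|_{L_2(\Pi)}$.\hfill$\square$\medskip

We denote the logarithmic potential and energy by
$$U^\nu(z)=\int\ln\frac1{|z-z'|}\,\nu(dz'),\qquad I(\nu,\nu')=\int U^\nu\,d\nu',
\qquad I(\nu)=I(\nu,\nu).$$
Let $\sigma,\tau$ be positive measures with compact supports, finite energies and equal
masses, and let $\nu=\sigma-\tau$. It is classical \cite[Ch.~I, \S4]{La} that
$\|\nabla U^\nu\|^2=2\pi I(\nu)$. Since $-\Delta U^\nu=2\pi\nu$, every compactly
supported Lipschitz function $w$ satisfies
$$\int w\,d\nu=\frac1{2\pi}\int\nabla w\cdot\nabla U^\nu\,dx\,dy\le
I(\nu)+\frac1{8\pi}\|\nabla w\|^2.\eqno(2.2)$$
If $\sigma$ is supported on $E$, this gives
$$\int(1-q_\delta)\,d\tau-I(\sigma-\tau)\le\frac1{8\pi}\Cp_\delta(E).\eqno(2.3)$$
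Take as $\tau$ the translate of $\sigma$ by $2i\delta$, multiply both measures by a
positive number and optimize over this number. We obtain, with $c=c(\alpha)$,
$$\Cp_\delta(E)\ge\frac{c\,|\sigma|^2}{W_\delta(\sigma)},\qquad
W_\delta(\sigma)=\iint\ln\Big(1+\frac{4\delta^2}{(s-t)^2}\Big)\,\sigma(ds)\sigma(dt).
\eqno(2.4)$$

For $t\in E$ let $\mu_{t,\rho}$ be the restriction of $\mu$ to $[t-\rho,t+\rho]$,
normalized to unit mass.\medskip

{\bf Lemma 2}. {\it Let (1.4) hold. Then, for small $\rho$ and $\delta$,}
$$I(\mu_{s,\rho},\mu_{t,\rho})\le c\ln(1/\rho),\qquad s,t\in E;\eqno(2.5)$$
$$n_\delta(E)\ge\delta^{-a},\qquad\Cp_\delta(E)\ge\frac{c\,n_\delta(E)}{\ln(1/\delta)}.
\eqno(2.6)$$

{\bf Proof}. At any point $t'\in E$ the potential of $\mu_{s,\rho}$ equals
$$\int\limits_0^1\mu_{s,\rho}([t'-v,t'+v])\,\frac{dv}v\le
\int\limits_0^1\min\{1,v^a\rho^{-A}\}\,\frac{dv}v=\frac Aa\ln\frac1\rho+\frac1a,$$
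which proves (2.5). An interval of length $\delta$ has $\mu$-measure at most
$\delta^a$, whence $n_\delta(E)\ge\delta^{-a}$.

Let $t_1<\dots<t_n$ be a maximal $4\delta$-separated subset of $E$, so that
$8n\ge n_\delta(E)$, and let $\sigma=\sum_j\mu_{t_j,\delta}$. A pair $i\ne j$
contributes at most $(i-j)^{-2}$ to $W_\delta(\sigma)$. A pair $i=j$ contributes at
most $2I(\mu_{t_j,\delta})\le c\ln(1/\delta)$. It remains to apply (2.4).
\hfill$\square$\medskip

{\bf Lemma 3}. {\it The function $F$ is convex on $(0,\infty)$, and there is $s_0>0$
such that for all $L>0$}
$$h^2F(L)\le F(hL)\le h^{2+1/\beta}F(L),\qquad h\ge1;\eqno(2.7)$$
$$F((1+s)L)+F((1-s)L)\le(2+cs^2)F(L),\qquad0<s<s_0.\eqno(2.8)$$

{\bf Proof}. Part 2 of Lemma 1 gives (2.7). Substituting $v=Lw$ we see that
$$8\pi F(L)=\inf\{\|\nabla v\|^2:\ v\ge L\ \mbox{on}\ E,\ \ v\le b|y|^{-\beta}\},
\eqno(2.9)$$
and convexity follows.

Let $\delta=\delta(L)$, let $0\le w\le1$ be admissible, and put
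$w_0=(1-2|y|/\delta)_+(2w-1)_+$. The second factor vanishes for
$|y|\ge2^{1/\beta}\delta$, so $\|\nabla w_0\|\le c\|\nabla w\|$ by (2.1). Further,
$0\le w_0\le1$, $w_0=1$ on $E$, and $q_\delta\ge2^\beta$ on the support of $w_0$.
Hence for $s<\min\{1,2^\beta-1\}$ the functions $L(w\pm sw_0)$ are competitors in
(2.9) at the levels $(1\pm s)L$. The parallelogram identity yields (2.8).
\hfill$\square$\medskip

Inequality (2.8) allows us to differentiate asymptotic relations, although $F$ need
not vary regularly.\medskip

{\bf Lemma 4}. {\it Let $F$ be any positive convex function satisfying (2.7) and
(2.8). Then $F$ is continuously differentiable and $F'(L)\ge2F(L)/L$. If
$$D(L)\equiv\sum_n\ln(1+e^L\lambda_n)\sim F(L),\qquad L\to\infty,$$
then ${\cal N}(e^{-L})\sim F'(L)$.}\medskip

{\bf Proof}. By (2.8) the one-sided derivatives of $F$ coincide, and a differentiable
convex function has a continuous derivative. The bound for $F'$ follows from (2.7).

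The function $D_1(L)=\sum_n(L+\ln\lambda_n)_+\le D(L)$ is convex, and its left
derivative is ${\cal N}(e^{-L})$. Hence ${\cal N}(e^{-L})\le D_1(2L)/L\le cF(L)/L$ for
large $L$. Using (2.7) again, we get
$$D(L)-D_1(L)=\sum_n\ln\big(1+e^{-|L+\ln\lambda_n|}\big)\le
\sum_{k\ge0}e^{-k}{\cal N}(e^{-L-k-1})\le\frac{cF(L)}L.$$
Thus $D_1\sim F$. Now enclose ${\cal N}(e^{-L})$ and $F'(L)$ between the backward and
forward difference quotients, with step $sL$, of $D_1$ and $F$, respectively. For
fixed $s<s_0$, (2.8) gives
$$|{\cal N}(e^{-L})-F'(L)|\le(cs+o(1))\,F(L)/L\le(cs+o(1))\,F'(L).$$
Since $s$ is arbitrarily small, the lemma follows.\hfill$\square$

\section{Proof of Theorem 1}

For a nonnegative trace class operator $\T$ we put $D(L,\T)=\ln\det(1+e^L\T)$. This
quantity is monotone in $\T$ and does not exceed $e^L\tr\T$. It is also subadditive in
$\T$, because
$$\det(1+\T_1+\T_2)=\det(1+\T_1)\det\big(1+\T_2^{1/2}(1+\T_1)^{-1}\T_2^{1/2}\big).$$
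If $\lambda_n(\T)\le c\,2^{-n}$, then $D(L,\T)=O(L^2)$, which is $o(F(L))$ by (2.6). We
call such operators negligible.

The main part of the proof (Steps 1--4) establishes that, as $L\to\infty$,
$$D(L,\T_\mu)\ge(1-o(1))F(L),\qquad\sup_{\mu'}D(L,\T_{\mu'})\le(1+o(1))F(L),
\eqno(3.1)$$
where $\mu'$ runs over all probability measures on $E$.

In Steps 1--3, $L$ is large and
$$\delta=\delta(L),\qquad q=q_\delta,\qquad r=e^{-\sqrt L},\qquad
S=\{z:\ |z|\le3,\ |y|\ge\delta\}.$$
Note that $1/\delta$ grows as a power of $L$, and $0\le q\le1$ on $S$.\medskip

{\bf Step 1. A regularized dual problem.} Let $\omega$ be the uniform probability
measure on the disc $|z|\le r$, and let $\kappa=\ln\frac1{|\cdot|}*\omega*\omega$. The
function $\kappa$ is continuously differentiable, $\kappa(0)=\sqrt L+\frac14$, and
$$\ln\frac1{|z|+2r}\le\kappa(z)\le\ln\frac1{|z|};\qquad
\kappa(z)=\ln\frac1{|z|}\quad\mbox{for}\quad|z|\ge2r.\eqno(3.2)$$
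Put $I_r(\nu)=I(\nu*\omega)=\iint\kappa(z-z')\,\nu(dz)\nu(dz')$ and
$$M=\sup\Big\{\int(1-q)\,d\tau-I_r(\sigma-\tau)\Big\}.\eqno(3.3)$$
The supremum is taken over positive measures $\sigma$ on $E$ and $\tau$ on $S$ with
$|\sigma|=|\tau|<\infty$.

For such a pair let $Q(u)=(\sigma\times\sigma)\{(s,t):|s-t|\le u\}$. We claim that
$$\int\limits_r^{\delta/6}Q(u)\,\frac{du}u\le I_r(\sigma-\tau).\eqno(3.4)$$
Indeed, the function $w=2\big(\ln\frac\delta{2|\cdot|}\big)_+*\sigma*\omega$ is
nonnegative, Lipschitz and compactly supported, and it vanishes on the support of
$\tau*\omega$. Moreover, $-\Delta w\le4\pi\,\sigma*\omega$, and therefore
$\|\nabla w\|^2\le4\pi\int w\,d(\sigma*\omega)$. Now (2.2) with
$\nu=(\sigma-\tau)*\omega$ gives
$$I_r(\sigma-\tau)\ge\frac12\int w\,d(\sigma*\omega)\ge
\iint\Big(\ln\frac\delta{6\max\{|s-t|,r\}}\Big)_+\sigma(ds)\sigma(dt),$$
which is (3.4).

Splitting $E$ into $12n_\delta(E)$ parts of diameter at most $\delta/12$, we see that
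$Q(u)\ge|\sigma|^2/(12n_\delta(E))$ for $u\ge\delta/12$. So (3.4) implies
$$|\sigma|^2\le c\,n_\delta(E)\,I_r(\sigma-\tau).\eqno(3.5)$$
In particular, only pairs of bounded mass matter in (3.3). The functional is weakly
continuous, so the supremum is attained. From now on $(\sigma,\tau)$ is a maximizer and
$m=|\sigma|$. Comparing it with its multiples, we find
$$\int(1-q)\,d\tau=2M,\qquad I_r(\sigma-\tau)=M.\eqno(3.6)$$

Let $V=\kappa*(\sigma-\tau)$. Adding small equal atoms to $\sigma$ at $t\in E$ and to
$\tau$ at $z\in S$, we obtain $1-q(z)\le2V(t)-2V(z)$. Thus the function
$w=1+2V-2\min_EV$ satisfies $w\ge1$ on $E$ and $w\le q$ on $S$. Convolution with
$\omega$ does not increase the $L_2$-norm, so
$$\|\nabla w\|^2\le4\|\nabla U^{(\sigma-\tau)*\omega}\|^2=8\pi M.$$
Part 3 of Lemma 1 with $g=1$ gives
$$\Cp_\delta(E)\le(8\pi+o(1))M.\eqno(3.7)$$
By (2.6) it follows that $M\to\infty$ and $n_\delta(E)\le cM\ln L$. By (3.5) and (3.6)
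we have $m^2\le c\,n_\delta(E)M$ and $2M\le m$. Consequently,
$$m\to\infty,\qquad m\le cM\sqrt{\ln L},\qquad m\le c/\delta.\eqno(3.8)$$

{\bf Step 2. Passing to a density with respect to $\mu$.} The measure $\sigma$ may be
singular with respect to $\mu$. We spread it out at a scale which carries little
energy. The integral of $\frac1{u\ln(1/u)}$ over $[2r,\exp(-L^{1/4})]$ exceeds
$\frac15\ln L$. So, by (3.4) and (3.6), this interval contains a point $u$ such that
$$Q(u)\ln\frac1u\le\frac{5M}{\ln L}.\eqno(3.9)$$
We define
$$\widetilde\sigma=\int\mu_{t,u^2}\,\sigma(dt),\qquad\widetilde\tau=\tau*\omega.$$
Both measures have mass $m$. By (1.4), the density of $\widetilde\sigma/m$ with respect
to $\mu$ is at most $e^{2A\sqrt L}$. The density of $\widetilde\tau/m$ with respect to
area is at most $e^{2\sqrt L}$.

If $|s-t|>u$, then (3.2) gives
$$I(\mu_{s,u^2},\mu_{t,u^2})\le\ln\frac1{|s-t|-2u^2}\le\kappa(s-t)+4u.$$
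If $|s-t|\le u$, we use (2.5) and the inequality $\kappa(s-t)\ge0$. Hence
$$I(\widetilde\sigma)\le I_r(\sigma)+4um^2+c\,Q(u)\ln\frac1u.$$
Next, $I(\widetilde\tau)=I_r(\tau)$. Since $|y|\ge\delta$ on $S$, we also have
$$I(\widetilde\sigma,\widetilde\tau)=\iint\kappa(t-z)\,\sigma(dt)\tau(dz)
+O\Big(\frac{um^2}\delta\Big),\qquad
\int q\,d\widetilde\tau=\int q\,d\tau+O\Big(\frac{rm}\delta\Big).$$
The numbers $u$ and $r$ decay faster than any power of $L$, while $m$ and $1/\delta$
grow at most as a power. Therefore (3.6) and (3.9) yield
$$\int(1-q)\,d\widetilde\tau=2M+o(1),\qquad
I(\widetilde\sigma-\widetilde\tau)\le(1+o(1))M.\eqno(3.10)$$
The measure $\widetilde\sigma$ is supported on $E$, so (2.3) applies. Together with
(3.7) it shows that $\Cp_\delta(E)\sim8\pi M$, that is,
$$L^2M\sim F(L).\eqno(3.11)$$

{\bf Step 3. A model covariance.} For a Borel subset $\Omega$ of the strip
$\Sigma=\{|y|<4\}$ consider the nonnegative definite kernel
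$$G^\Omega(s,t)=\int\limits_\Omega\frac{\exp(-b|y|^{-\beta})\,dx\,dy}{(z-s)(\bar z-t)},$$
and let $\T^\Omega_{\mu'}$ be the corresponding operator in the complex space
$L_2(\mu')$. For $y>0$ we have $\frac1{z-s}=-i\int_0^\infty e^{i\xi(z-s)}d\xi$, and the
conjugate formula holds for $y<0$. The Plancherel theorem in $x$ shows that $G^\Sigma$
has the form (1.1) with the density
$${\cal K}_C(\xi)=4\pi^2\int\limits_0^4\exp(-2y|\xi|-by^{-\beta})\,dy.$$
By the weighted inequality of means and the choice of $b$,
$$\min_{y>0}\,(2y|\xi|+by^{-\beta})=\Big(\frac{2|\xi|}\alpha\Big)^\alpha
\Big(\frac b{1-\alpha}\Big)^{1-\alpha}=C|\xi|^\alpha.$$
The minimum point $y_*$ tends to zero as $|\xi|\to\infty$. Integrating over
$[y_*,y_*+1/|\xi|]$ for the lower bound, we conclude that
$$\ln{\cal K}_C(\xi)\sim-C|\xi|^\alpha.\eqno(3.12)$$

Observe that $b|y|^{-\beta}=Lq(z)$. We expand the Fredholm determinant, apply the
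Andr\'eief (continuous Cauchy--Binet) identity to each $\det[G^\Omega(t_i,t_j)]$, and
obtain, for any real $L'$,
$$e^{D(L',\T^\Omega_{\mu'})}=\sum_{n=0}^\infty\frac{e^{nL'}}{(n!)^2}
\int\limits_{E^n}\int\limits_{\Omega^n}H_n\,e^{-L\sum_jq(z_j)}
\prod_jdx_j\,dy_j\,\mu'(dt_j).\eqno(3.13)$$
Here, by Cauchy's formula,
$$H_n=\Big|\det\Big[\frac1{z_i-t_j}\Big]\Big|^2=
\frac{\prod_{i<j}|t_i-t_j|^2\,|z_i-z_j|^2}{\prod_{i,j}|z_i-t_j|^2}.$$

{\it Upper bound.} Let $t_j\in E$ and $z_j\in S$. Let $\sigma'$ and $\tau'$ be the sums
of atoms of mass $1/L$ at the points $t_j$ and $z_j$, respectively. By (3.2),
$$\ln H_n\le-L^2I_r(\sigma'-\tau')+2n\kappa(0).$$
Choose $L'=L-2\kappa(0)\sim L$. Then
$$nL'+\ln H_n-L\sum_jq(z_j)\le L^2\Big(\int(1-q)\,d\tau'-I_r(\sigma'-\tau')\Big)\le L^2M,$$
and (3.13) gives $D(L',\T^S_{\mu'})\le L^2M+9\pi$.

The rest of the strip is covered by the sets $\{|y|<\delta\}$ and
$\Sigma\cap\{|z|>3\}$. The operator corresponding to the first set has trace
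$$\int\limits_{|y|<\delta}\frac\pi{|y|}\,e^{-L(\delta/|y|)^\beta}dy=
\frac{2\pi}\beta\int\limits_L^\infty e^{-v}\,\frac{dv}v=o(e^{-L}).$$
On the second set, $\frac1{z-t}$ differs from the kernel $\sum_{k<n}t^kz^{-k-1}$ of
rank at most $n$ by $O(3^{-n}/|z|)$, and $1/|z|$ is square integrable there. Hence the
corresponding operator is negligible. These bounds do not depend on $\mu'$. By
subadditivity, (3.11) and (2.7),
$$\sup_{\mu'}D(L',\T^\Sigma_{\mu'})\le(1+o(1))F(L)=(1+o(1))F(L').$$
Since $L'$ takes all large values, the second inequality in (3.1) holds for $G^\Sigma$.

{\it Lower bound.} Put $\Omega=\Sigma$, $\mu'=\mu$, $L'=L$ in (3.13), and keep only the
term with $n=\lceil Lm\rceil$. By the density bounds of Step 2, we can replace $\mu$ by
$\widetilde\sigma/m$ and the area by $\widetilde\tau/m$ at the cost of a factor
$e^{-cn\sqrt L}$. With respect to the resulting product probability measure, the mean
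of $\ln H_n$ equals
$$-\frac{n^2}{m^2}\,I(\widetilde\sigma-\widetilde\tau)+
\frac n{m^2}\big(I(\widetilde\sigma)+I(\widetilde\tau)\big)\ge
-\frac{n^2}{m^2}\,I(\widetilde\sigma-\widetilde\tau)-cn,$$
because the supports have bounded diameters. Also $\ln n!\le cn\ln L$ by (3.8). Thus
Jensen's inequality gives
$$D(L,\T^\Sigma_\mu)\ge\frac{Ln}m\int(1-q)\,d\widetilde\tau-
\frac{n^2}{m^2}\,I(\widetilde\sigma-\widetilde\tau)-cn\sqrt L.$$
By (3.8), $n/m\sim L$ and $n\sqrt L\le cL^{3/2}M\sqrt{\ln L}=o(L^2M)$. So, by (3.10),
the right-hand side is at least $(1-o(1))L^2M$. In view of (3.11), the first inequality
in (3.1) holds for $G^\Sigma$.\medskip

{\bf Step 4. A general spectral density.} The operator $\T_{\mu'}$ depends on the
spectral density additively and monotonically. An integrable density with compact
support generates a negligible operator, uniformly in $\mu'$; this is seen by replacing
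$e^{i\xi t}$ with its Taylor polynomials.

Let $0<C_1<C<C_2$. By (1.3) and (3.12),
${\cal K}_{C_2}\le{\cal K}\le{\cal K}_{C_1}$ outside a compact set. Denote by $F_j$ the
function (1.5) built from $C_j$. Step 3 and subadditivity give
$$D(L,\T_\mu)\ge(1-o(1))F_2(L),\qquad\sup_{\mu'}D(L,\T_{\mu'})\le(1+o(1))F_1(L).$$
By part 2 of Lemma 1, $F_1\le(C/C_1)^{1/\alpha}F$ and $F_2\ge(C/C_2)^{1/\alpha}F$.
Letting $C_1,C_2\to C$, we arrive at (3.1). In particular, $D(L,\T_\mu)\sim F(L)$, and
Lemmas 3 and 4 prove (1.6) and the stated properties of $F$.\medskip

{\bf Step 5. The probabilities.} The Karhunen--Lo\`eve expansion gives
$${\bf E}\exp\Big(-\frac{e^L}2\|X\|^2_{\mu'}\Big)=\exp\Big(-\frac12D(L,\T_{\mu'})\Big).$$
For $L=2\ln\frac1\ep$, Chebyshev's inequality and (3.1) imply
$$\ln{\bf P}\Big\{\sup_E|X|\le\ep\Big\}\le\ln{\bf P}\{\|X\|_\mu\le\ep\}\le
\frac{1-D(L,\T_\mu)}2\le-\frac{1-o(1)}2\,F(L).\eqno(3.14)$$

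It remains to bound the first probability from below. We borrow the optimal design
argument of Kiefer and Wolfowitz \cite{KW}. Write $X(t)=\sum_j\Phi_j(t)\xi_j$ with
independent standard normal $\xi_j$. By (1.3), the map $t\mapsto\Phi(t)\in\ell_2$ is
Lipschitz. The operator $B_{\mu'}=\int\Phi(t)\otimes\Phi(t)\,\mu'(dt)$ has the same
nonzero eigenvalues as $\T_{\mu'}$, and it is continuous in the trace norm with respect
to weak convergence of $\mu'$.

Now put $L=2\ln\frac1\ep+2\ln^{1/2}\frac1\ep$. Let $\mu_*$ maximize $D(L,B_{\mu'})$,
let $D_*$ be the maximum, and let $R=(1+e^LB_{\mu_*})^{-1}$. Differentiating in the
direction from $\mu_*$ to the unit atom at $t\in E$, we find, for small $\ep$,
$$\langle R\Phi(t),\Phi(t)\rangle\le\tr(RB_{\mu_*})\le e^{-L}D_*\le2e^{-L}F(L)\equiv v^2.$$
Here we used the inequality $\frac x{1+x}\le\ln(1+x)$ and (3.1).

Consider the probability measure
$$d{\bf P}_*=\exp\Big(\frac{D_*}2-\frac{e^L}2\|X\|^2_{\mu_*}\Big)\,d{\bf P}.$$
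Under ${\bf P}_*$ the process $X$ is centered Gaussian with covariance
$\langle R\Phi(s),\Phi(t)\rangle$. Its variance on $E$ is at most $v^2$, and
${\bf E}_*(X(s)-X(t))^2\le c(s-t)^2$, since $R\le1$. Dudley's entropy bound (see
\cite{Lf}) gives
$${\bf E}_*\sup_E|X|\le v+c\int\limits_0^{2v}\ln^{1/2}\Big(1+\frac cx\Big)dx\le
c\,v\ln^{1/2}\frac1v=o(\ep),$$
because $F$ grows at most as a power. Thus ${\bf P}_*\{\sup_E|X|\le\ep\}\ge\frac12$ for
small $\ep$, and
$${\bf P}\Big\{\sup_E|X|\le\ep\Big\}\ge\frac12\,e^{-D_*/2}.$$
By (3.1) and (2.7), $D_*\le(1+o(1))F(2\ln\frac1\ep)$. Together with (3.14), this proves
(1.7).\hfill$\square$

\section{Examples}

By (1.7), the formulas for probabilities in Theorems 2 and 3 also hold with $\sup_E|X|$
in place of $\|X\|_\mu$. We begin with the extension of Proposition 1.\medskip

{\bf Theorem 2}. {\it Let (1.3) and (1.4) hold. Then
$$\lim_{\ep\to0}\frac{\ln{\bf P}\{\|X\|_\mu\le\ep\}}{\ln^{1+1/\alpha}(1/\ep)}=
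-\frac{\alpha\,|E|}{\pi(1+\alpha)}\Big(\frac2C\Big)^{1/\alpha}.\eqno(4.1)$$
If $E$ has Minkowski dimension $d$, and $\gamma$ is given by (1.8), then}
$$\ln{\bf P}\{\|X\|_\mu\le\ep\}=-\ln^{\gamma+o(1)}\frac1\ep,\qquad\ep\to0.\eqno(4.2)$$

{\bf Proof}. If $n_\delta(E)=\delta^{-d+o(1)}$, then $\Cp_\delta(E)=\delta^{-d+o(1)}$ by
Lemma 1 and (2.6). Since $\gamma=2+d/\beta$, formula (4.2) follows from (1.7).

Let $y_0=(1-\alpha)^{-1/\beta}$. Put $\phi(y)=1-\alpha y/y_0$ for $0\le y\le y_0$, and
$\phi(y)=y^{-\beta}$ for $y\ge y_0$. This function is convex and continuously
differentiable, $\phi\le y^{-\beta}$, and
$$\int\limits_0^\infty(\phi')^2dy=\frac{2\alpha^2}{(1+\alpha)y_0}.$$
If $\psi$ is a compactly supported Lipschitz function on $[0,\infty)$ with $\psi(0)=1$
and $\psi\le y^{-\beta}$, then
$$\int(\psi')^2dy-\int(\phi')^2dy\ge2\int\phi'(\psi-\phi)'dy=2\int\phi''(\phi-\psi)\,dy\ge0,$$
because $\phi''=0$ on $(0,y_0)$. We apply this to $\psi(y)=w(x,\pm\delta y)$, where
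$x\in E$ and $0\le w\le1$ is admissible, and obtain
$\delta\Cp_\delta(E)\ge2|E|\int(\phi')^2dy$.

Conversely, part 3 of Lemma 1 with $w=\phi(|y|/\delta)$ and fixed $g$ bounds the upper
limit of $\delta\Cp_\delta(E)$ by the same expression, with $E$ replaced by its
$g$-neighborhood. Letting $g\to0$, we get
$$\lim_{\delta\to0}\delta\Cp_\delta(E)=\frac{4\alpha^2|E|}{(1+\alpha)y_0}.\eqno(4.3)$$
Since $\delta(L)=\alpha C^{1/\alpha}/(2y_0L^{1/\beta})$, this means that
$$F(L)=\Big(\frac{\alpha\,|E|}{\pi(1+\alpha)C^{1/\alpha}}+o(1)\Big)L^{1+1/\alpha},$$
and (1.7) gives (4.1).\hfill$\square$\medskip

We turn to self-similar sets. Let $f_1,\dots,f_\ell$, $\ell\ge2$, be affine maps of
$[0,1]$ onto subintervals with disjoint interiors and lengths $\rho_j>0$. Let
$E=\bigcup_jf_j(E)$ be their attractor, and let $d$ be defined by $\sum_j\rho_j^d=1$.
The system is called {\bf arithmetic} with span $T>0$ if the numbers $\ln\rho_j$
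generate the group $T\mathbb Z$.

Every self-similar measure $\mu=\sum_jp_j\,\mu\circ f_j^{-1}$ with positive weights
satisfies (1.4). To see this, iterate the maps until the length of the interval first
becomes at most $r$. The resulting intervals have disjoint interiors and lengths of
order $r$. Their weights are products of about $\ln(1/r)$ factors $p_j$, up to a
constant multiple. For $t\in E$, the interval $[t-r,t+r]$ contains one of them and
meets a bounded number of them. The same argument shows that the measure $\mu_0$ with
$p_j=\rho_j^d$ satisfies
$$c^{-1}r^d\le\mu_0([t-r,t+r])\le c\,r^d,\qquad t\in E,\quad0<r\le1.\eqno(4.4)$$

{\bf Theorem 3}. {\it Let (1.3) hold, and let $E$ be a self-similar set as above. Let
$\mu$ be any measure with support $E$ satisfying (1.4), for instance a self-similar one
with positive weights. Then, as $\ep\to0$ and $\lambda\to0$,
$$\ln{\bf P}\{\|X\|_\mu\le\ep\}\sim-\theta\Big(\ln\ln\frac1\ep\Big)\ln^\gamma\frac1\ep,
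\qquad{\cal N}(\lambda)\sim\theta_1\Big(\ln\ln\frac1\lambda\Big)\ln^{\gamma-1}\frac1\lambda,
\eqno(4.5)$$
where $\gamma$ is given by (1.8). The functions $\theta$ and $\theta_1$ are positive,
continuous, and depend only on $E$, $\alpha$, $C$. They are constant in the
non-arithmetic case and $\beta T$-periodic in the arithmetic case.}\medskip

{\bf Proof}. We use the renewal method, cf.\ \cite{Ll}, \cite{KL}, \cite{SV}. By (4.4),
$n_\delta(E)\le c\delta^{-d}$ for $\delta\le1$, and
$$W_\delta(\mu_0)\le\int\limits_0^\infty cv^d\,\frac{8\delta^2\,dv}{v(v^2+4\delta^2)}
\le c\,\delta^d.$$
So, by Lemma 1 and (2.4), the function $Z(t)=e^{-dt}\Cp_{e^{-t}}(E)$ lies between two
positive constants for $t\ge0$. By part 2 of Lemma 1, $\ln Z$ is Lipschitz.

Let $g=\sqrt\delta$, and let $E_j$ consist of the points of $f_j(E)$ at distance at least
$g$ from both ends of $f_j([0,1])$. By (4.4), the rest of $f_j(E)$ can be covered by
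$c(g/\delta)^d$ intervals of length $\delta$. Hence
$$\Cp_{\delta/\rho_j}(E)=\Cp_\delta(f_j(E))\le\Cp_\delta(E_j)+c\,\delta^{-d/2}.$$
The open $g$-neighborhoods of the sets $E_j$ are disjoint. We apply part 3 of Lemma 1 to
each $E_j$, with one and the same function $w$ admissible for $E$. For small $\delta$
this gives
$$\sum_j\Cp_\delta(E_j)\le(1+c\,\delta^{\alpha/2})\Cp_\delta(E).$$
Together with subadditivity, these estimates show that
$$0\le\sum_j\Cp_{\delta/\rho_j}(E)-\Cp_\delta(E)\le
c\,\delta^{-d}\big(\delta^{\alpha/2}+\delta^{d/2}\big).$$
Thus the function $Z_0=Z\cdot\chi_{[0,\infty)}$ solves the renewal equation
$$Z_0(t)=\sum_j\rho_j^d\,Z_0(t+\ln\rho_j)+f(t),$$
where $f$ is piecewise continuous, vanishes for $t<0$ and decays exponentially. In
particular, $f$ is directly Riemann integrable. By the renewal theorem
\cite[Ch.~XI, \S1]{Fe}, $Z$ has a limit at infinity in the non-arithmetic case, and it
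has a limit along each progression $t+kT$ in the arithmetic case. Since $\ln Z$ is
bounded and Lipschitz on $[0,\infty)$, we obtain $Z(t)\sim\zeta(t)$, where $\zeta$ is
positive and continuous, and is constant or $T$-periodic, respectively. Therefore
$$F(L)\sim F_0(L)\equiv\frac{L^\gamma}{8\pi b^{d/\beta}}\,
\zeta\Big(\frac1\beta\ln\frac Lb\Big),\eqno(4.6)$$
and the first relation in (4.5) follows from (1.7).

Further, $F_0(L)=\lim_{k\to\infty}e^{-k\gamma\beta T}F(e^{k\beta T}L)$, where $T>0$ is
arbitrary in the non-arithmetic case. So $F_0$ is convex and satisfies (2.7) and (2.8).
By (3.1) and Lemma 4, ${\cal N}(e^{-L})\sim F_0'(L)$, which is the second relation in
(4.5).\hfill$\square$\medskip

For instance, for the classical Cantor measure and
${\cal K}(\xi)=\exp(-|\xi|^{1/2})$ we get $\gamma=2+\frac{\ln2}{\ln3}$, and $\theta$ has
period $\ln3$.

We now show that the periodic factor does occur, and that its oscillation can be
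arbitrarily large.\medskip

{\bf Theorem 4}. {\it In Theorem 3, let $0<d<1$ and $f_j(t)=\frac{j-1}\ell+\rho t$,
$j=1,\dots,\ell$, where $\rho=\ell^{-1/d}$ and $\ell\rho\le\frac12$. Then
$$\frac{\max\theta}{\min\theta}\ge c(\alpha)\,\frac{d\,\ell^{1-d}}{\ln\ell}.$$
In particular, for any $\alpha,d\in(0,1)$ the function $\theta$ is non-constant if
$\ell$ is large enough.}\medskip

{\bf Proof}. Here all constants depend only on $\alpha$. By (4.6), it suffices to
estimate $\max\zeta/\min\zeta$. For $\delta=\rho^k$ we have
$n_\delta(E)\le\ell^k=\delta^{-d}$, so $\min\zeta\le c_0$.

Now let $\delta=\rho^k/\ell$. The $\ell^{k+1}$ intervals of generation $k+1$ have length
at most $\delta/2$, and their left ends are $\delta$-separated. So the pairs of distinct
intervals contribute at most $c\,\ell^{-k-1}$ to $W_\delta(\mu_0)$. By self-similarity,
the coinciding pairs contribute
$$\ell^{-k-1}\iint\ln\Big(1+\frac4{\ell^2\rho^2(s-t)^2}\Big)\mu_0(ds)\mu_0(dt)\le
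\ell^{-k-1}\Big(\ln\frac5{\rho^2}+2I(\mu_0)\Big).$$
Two independent points with distribution $\mu_0$ lie in the same interval of generation
$i$ with probability $\ell^{-i}$. If they lie in different intervals of generation
$i+1$, their distance is at least $\rho^{i+1}$. Hence
$$I(\mu_0)\le\sum_{i\ge0}(i+1)\,\ell^{-i}\ln\frac1\rho\le4\ln\frac1\rho.$$
Thus $W_\delta(\mu_0)\le c\,\ell^{-k-1}\ln(1/\rho)$, and (2.4) gives
$\delta^d\Cp_\delta(E)\ge c\,\ell^{1-d}/\ln(1/\rho)$. It remains to let $k\to\infty$.
\hfill$\square$\medskip

We do not know whether $\theta$ is non-constant for every arithmetic system with $d<1$,
in particular for the classical Cantor set.\medskip

{\bf Remark 3}. Theorem 1 becomes false if either inequality in (1.4) is dropped. A unit
atom satisfies the left inequality, but for it $F\equiv0$.

For the other case, take closed intervals $J_k\subset[0,1]$ with dense union and
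$\sum_k|J_k|\le\frac12$. Let $\mu=\sum_kp_k\mu^{(k)}$, where $\mu^{(k)}$ is the uniform
distribution on $J_k$, $p_k>0$ and $\sum_kp_k=1$. Then $E=[0,1]$; let $F$ correspond to
this set. By (3.1) and (4.3), applied to $J_1\cup\dots\cup J_k$, there are
$L_k\to\infty$ such that $D(L_k,B_{\mu'})\le\frac23F(L_k)$ for all probability measures
$\mu'$ on $J_1\cup\dots\cup J_k$. Choose the $p_k$ decreasing so fast that $\mu$ has a
bounded density and $\sum_{j>k}p_j\le e^{-L_k}$. Then the right inequality in (1.4)
holds. Since $B_\mu$ is linear in $\mu$, we have $D(L_k,B_\mu)\le\frac23F(L_k)+G(0,0)$.
On the other hand, (1.6) would give $D(L,B_\mu)\ge D_1(L)\sim F(L)$, with $D_1$ as in
Lemma 4. So (1.6) fails.

\end{document}
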